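# Finding All Stable Pairs under Regret Constraints Is Subcubic-Equivalent to Boolean Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret constraint in the stable marriage problem compares the choice numbers of two men. With $n$ men and $c$ such constraints, Garg's Lattice-Linear Predicate algorithm takes $O(n^2+cn)$ steps, a bound that can be cubic for an input of quadratic size. We ask how far this bound can be improved. For complete preference lists, we show that: (a) finding all pairs that occur in some constrained stable matching is at least as hard as Boolean matrix multiplication, (b) deciding whether a constrained stable matching exists is at least as hard as detecting a simplicial vertex in a graph, and (c) any $O(n^{3-\varepsilon})$ algorithm for Boolean matrix multiplication, used as a black box, gives a randomized algorithm that finds all these pairs, and the man-optimal constrained matching, in expected time $n^{3-\varepsilon^2/(2+2\varepsilon)+o(1)}$. Thus, for the all-pairs problem, a randomized combinatorial algorithm can beat the cubic bound by a polynomial factor exactly when one can do so for Boolean matrix multiplication. With known algebraic algorithms, the expected time is $O(n^{2.85})$. The results also hold for superstable matchings with ties.

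## 1 Introduction

The Lattice-Linear Predicate (LLP) algorithm of Garg [6] finds the least feasible element of a lattice by repeatedly advancing coordinates that cannot keep their current values. One of its strengths is that side constraints can be added without redesigning the algorithm. In [7], Garg uses it for the constrained version of the Stable Matching Problem (SMP) of Gale and Shapley [5]. The leading example there is a *regret constraint*, which compares the choice numbers assigned to two men.

The distributed algorithm in [7] performs $O(n^2+e)$ steps, where $e$ is the number of precedence edges between proposals of different men. The quadratic bound stated there takes $e=O(n^2)$. However, one regret constraint expands into about $n$ edges. For $c$ constraints the bound is therefore $O(n^2+cn)$, which reaches $n^3$ although the input has size $O(n^2)$. The same bound applies to finding all *feasible pairs*, the pairs married in some constrained stable matching. Without constraints, all such pairs can be found in $O(n^2)$ time [8], and a stable matching with forced and forbidden pairs can be found equally fast [3]. We know of no earlier $O(n^{3-\delta})$ algorithm, with $\delta>0$, for regret constraints.

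In this paper, we show that regret constraints carry a real cost. One computation of the feasible pairs yields a Boolean matrix product. Consequently, under the conjecture that Boolean matrix multiplication (BMM) has no truly subcubic combinatorial algorithm [18], no combinatorial algorithm for feasible pairs improves polynomially on $cn$, for $c=n^\gamma$ and any $1<\gamma\le2$. As usual, "combinatorial" informally excludes Strassen-like methods; our formal statements are reductions. For the existence of a single constrained matching, we give a reduction from simplicial vertex detection. That problem can be solved in matrix multiplication time [13], and Kratsch and Spinrad [14] use it as a basis for hardness. All our bounds concern total computational work. They are not message bounds, since one process can collect the input with $O(n^2)$ messages.

We also show that BMM is the only obstacle to a polynomial improvement. Any subcubic BMM algorithm gives a randomized subcubic algorithm for feasible pairs and for the man-optimal constrained matching. This is the harder direction, because a chain of forced proposals may have quadratic length, and each proposal is discovered only after the previous one.

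Our algorithm builds on the shortcutting method of Fineman [4] and of Jambulapati, Liu and Sidford [12]. Random pivots, random search radii, repeated halving of distances, and the counting argument in Lemma 9 come from these papers. We select pivots by random ranks, as in Cohen [2]. There are two main differences from [4, 12]. First, we write down the sparse parts of an implicit graph and traverse them without increasing the search depth. Second, we shrink the search radius as the partition gets finer. The proposals of each man form a chain, so searches in a coarse partition have short descriptions and are cheap. With a fixed radius, our method would need at least $\sqrt n$ full matrix products and would give nothing for BMM exponents above $5/2$.

Künnemann et al. [15] prove fine-grained lower bounds for stable matching with succinctly represented preferences. Our preferences are explicit, and the hardness comes from the constraints. Graphs that repeat one dense pattern many times also arise in NFA acceptance. The hardness hypothesis for that problem [1] was recently refuted [21]. Those graphs are layered, whereas our task is to find cycles, and we do not use that result.

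## 2 Background: Regret Constraints and Reachability

There are $n$ men and $n$ women with complete preference lists, which are strict until Section 6. As in [7], a matching is described by a vector $G$, where $G[i]$ is the position of man $i$'s partner in his list. This number is his *regret*. We measure time on a RAM with $O(\log n)$-bit words, and write $[n]=\{1,\dots,n\}$.

**Definition 1 (Regret Constraint).** A regret constraint has the form $G[i]\le G[i']$ or $G[i]<G[i']$. A stable matching is *constrained* if it satisfies all the given constraints. A man and a woman form a *feasible pair* if they are married in some constrained stable matching.

We use the following standard facts about rotations [8, 9, 11]. In $O(n^2)$ time one can compute the man-optimal stable matching, all rotations, and an acyclic precedence graph on them with $O(n^2)$ edges. A rotation assigns new partners to some men and women, and the rotations have total size $O(n^2)$. Stable matchings correspond bijectively to sets $S$ of rotations that are closed under predecessors. The rotations involving one person are totally ordered by precedence. They move a man down his list and a woman up hers. In the matching for $S$, a person's partner is given by the last rotation in $S$ involving that person, or by the man-optimal matching if there is none.

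It is convenient to state the problem without reference to marriages.

**Definition 2 (Comparison System).** A comparison system of order $n$ has variables $G[1],\dots,G[n]$ with values in $[n-1]$. It consists of $O(n^2)$ implications $(G[i]\ge r)\Rightarrow(G[i']\ge r')$, with $r,r'\in[n]$, and an $n\times n$ Boolean matrix $A$. An entry $A[i,i']=1$ requires $G[i]\le G[i']$.

**Lemma 3.** *An instance with $n$ men can be converted in $O(n^2)$ time into a comparison system of order $3n$ whose solutions, restricted to the first $n$ variables, are exactly the constrained stable matchings.*

*Proof.* On stable matchings, a statement $G[i]\ge r$ is always true, always false, or equivalent to $\rho\in S$ for a rotation $\rho$. Every rotation arises this way, so we choose one statement to represent it. The statements $G[1]\ge1$ and $G[1]\ge3n$ represent true and false.

Make every statement about a man equivalent to its representative, and express the precedence edges as implications between representatives. A solution determines a closed set $S$ whose matching gives every statement the same truth value. The solutions are therefore the stable matchings.

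Enforce $G[n+i]=G[i]+1$ by the equivalences $(G[n+i]\ge r+1)\Leftrightarrow(G[i]\ge r)$. Both kinds of regret constraint are now entries of $A$. ∎

Solutions are closed under componentwise minimum. Call $r$ a *feasible value* for $i$ if some solution has $G[i]=r$. The feasible values give the feasible pairs, and the least feasible values give the man-optimal constrained matching when one exists.

We now associate a graph $\Gamma$ with a system of order $n$. Its vertex set is $V=[n]\times[n]$, and $(i,r)$ stands for $G[i]\ge r$. This vertex lies on *chain* $i$ at *level* $r$. There are two kinds of edges.

- The *free* edges are the implications, the chain edges $(i,r+1)\to(i,r)$, a cycle through all vertices at level $1$, and a cycle through all vertices at level $n$.
- The *paid* edges are $(i,r)\to(i',r')$ for $A[i,i']=1$ and $r'\le r$. They are not stored. A paid edge is *horizontal* if $r'=r$.

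Any paid edge can be replaced by a horizontal edge followed by chain edges.

**Lemma 4.** *The value $r$ is feasible for $i$ iff $(i,r)$ does not reach $(i,r+1)$ in $\Gamma$.*

*Proof.* The sets closed under outgoing edges are $\emptyset$, $V$, and the sets $\{(i,r):r\le G[i]\}$ for solutions $G$. Some closed set contains $(i,r)$ but not $(i,r+1)$ exactly when the former does not reach the latter. ∎

Writing down all horizontal edges and computing strongly connected components gives the bound $O(n^2+cn)$.

## 3 Lower Bounds for the Constrained Stable Matching Problem

We first construct an instance whose stable matchings form a sequence of Boolean cubes. Let $K$ be odd. Index the men, and separately the women, by $\mathbb Z_K\times\mathbb Z_2$. The pair consisting of man $(a,b)$ and woman $(a+t,b+x)$, where $0\le t<K$ and $x\in\{0,1\}$, lies in *block* $t$ and has *stage* $2t+x$. Men prefer lower stages and women prefer higher stages.

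For $\mathbf x\in\{0,1\}^K$, let $M(t,\mathbf x)$ marry each man $(a,b)$ to woman $(a+t,b+x_a)$.

**Lemma 5.** *The stable matchings are exactly the matchings $M(t,\mathbf x)$.*

*Proof.* The stage of a blocking pair lies strictly between the stages of two marriages. All marriages in $M(t,\mathbf x)$ have stage $2t$ or $2t+1$, so this matching is stable.

Conversely, take a stable matching and let $t$ be the largest block of a marriage. Suppose $t\ge1$ and man $(a,b)$ is married in block $t$. He prefers woman $(a+t-1,b+1)$, with whom he has stage $2t-1$. By stability she is married in block $t$, either to $(a-1,b+1)$ or to $(a-1,b)$.

In the second case her husband has stage $2t+1$ and prefers woman $(a+t-1,b)$. That woman must then be married at stage $2t+1$, which means to $(a-1,b+1)$. In both cases, man $(a-1,b+1)$ is married in block $t$.

Since $K$ is odd, $(-1,1)$ generates $\mathbb Z_K\times\mathbb Z_2$. Thus all marriages lie in block $t$, as they trivially do when $t=0$. Every perfect matching within block $t$ has the form $M(t,\mathbf x)$. ∎

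We next adjust the regrets. Add $2K$ dummy couples whose members rank each other first. These couples are married in every stable matching, so Lemma 5 still applies. The original women put the dummy men last.

For each original man $m$ and block $t$, choose a *delay* $\delta(m,t)\in\{0,1,2\}$. Put his woman of stage $2t+x$ at position $4t+1+\delta(m,t)+x$, and fill the other positions with dummy women. In $M(t,\mathbf x)$, man $m=(a,b)$ now has regret

$$G[m]=4t+1+\delta(m,t)+x_a. \tag{1}$$

A vertex of a graph is *simplicial* if its neighbors form a clique.

**Theorem 6.** *Each of the following reductions takes $O(p^2)$ time and produces one instance with $8p+4$ men.*

*(a) Multiplying two $p\times p$ Boolean matrices reduces to finding all feasible pairs.*

*(b) Deciding whether a $p$-vertex graph has a simplicial vertex reduces to deciding whether a constrained stable matching exists.*

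*Proof.* Let $K=2p+1$. For $0\le i,j<p$, write $a_i$ for man $(i,0)$ and $b_j$ for man $(p+j,0)$. Delays not specified below are zero.

(a) Let the matrices be $X$ and $Y$. Set $\delta(a_i,t)=X[t,i]$ for $t<p$, and impose $G[a_i]\le G[b_j]$ whenever $Y[i,j]=1$. We claim that $(XY)[t,j]=0$ iff $b_j$ forms a feasible pair with his choice number $4t+1$.

If this pair is married in a constrained stable matching, the matching lies in block $t$. For every $i$ with $Y[i,j]=1$, equation (1) gives $4t+1+X[t,i]\le4t+1$. Hence the entry of the product is zero.

Conversely, suppose the entry is zero. Set $x_0,\dots,x_{p-1}$ and $x_{p+j}$ to $0$, and all other bits to $1$. In $M(t,\mathbf x)$, man $b_j$ has regret $4t+1$ and his constraints hold. Every other $b_{j'}$ has regret $4t+2$, which is at least the regret of every $a_i$.

(b) Number the vertices from $0$, and let $U_t$ be the set of neighbors of vertex $t\bmod p$. Set $\delta(a_i,t)=2$ for $i\in U_t$ and $\delta(b_j,t)=2$ for $j\notin U_t$. Impose $G[a_i]\le G[b_j]$ for all distinct nonadjacent $i,j$.

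If $U_t$ contains two such vertices, every matching in block $t$ has $G[a_i]\ge4t+3>G[b_j]$. If $U_t$ is a clique, then $M(t,\mathbf 0)$ satisfies every constraint. ∎

All constraints in the proof compare an $a_i$ with a $b_j$ in the same direction. The precedence relation they induce on proposals is therefore a partial order, as assumed in [7].

**Corollary 7.** *Let $1<\gamma\le2$ and $\delta>0$. If all feasible pairs can be found in $O(n^{1+\gamma-\delta})$ time whenever $c\le n^\gamma$, then BMM can be solved in $O(p^{3-\delta}+p^{4-\gamma})$ time.*

*Proof.* Write $Y$ as the OR of $O(p^{2-\gamma})$ matrices with at most $p^\gamma$ ones each. Apply Theorem 6(a) to each of them and take the OR of the products. ∎

## 4 A Shortcutting Algorithm for the Constrained Stable Matching Problem

We now turn to the converse, and consider a comparison system of order $n$. The algorithm maintains a set $H$ of free edges. It adds $x\to y$ to $H$ only when $x$ reaches $y$ in $\Gamma$. Edges of $H$ have length $0$ and paid edges have length $1$, and $d$ denotes the resulting distance. Our goal is to bring every finite distance from $(i,r)$ to $(i,r+1)$ down to zero.

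Two integers $1\le q\le g\le n$ will be chosen in Section 5. The other parameters are

$$N=n^2,\qquad \Delta=\frac{n}{8g},\qquad \eta=\lceil1+\ln N\rceil,\qquad \kappa=\left\lceil\sqrt{\log_2N}\right\rceil,$$

$$k=2^{\kappa+2},\qquad J=\kappa+3,\qquad \Lambda=32k\eta J^2(8\eta)^{J/2},$$

$$\mu_j=(k/4)^{j-1},\qquad L_j=\left\lceil\Lambda\sqrt{N/(\Delta\mu_j)}\right\rceil,\qquad D_j=16k\eta JL_j.$$

Note that $k$, $J$, $(8\eta)^J$ and $\Lambda$ are all $n^{o(1)}$.

A *round* has $J$ *phases*. Phase $j$ works with a partition $\mathcal C_j$ of $V$ into *classes*. We write $d_j$ for distance in the subgraph induced by a class, with $d_j=\infty$ between different classes. The set $H$ changes only at the end of a round.

---

**Algorithm Shortcut:** Find all feasible values

**input**: a comparison system of order $n$

**init**: $H:=$ the free edges of $\Gamma$

**repeat** $\lceil5\log_2n\rceil$ times:

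1. Set $H':=\emptyset$ and $\mathcal C_1:=\{V\}$.
2. For $j=1,\dots,J$:
   - **list**: add to $H'$ horizontal edges as specified in (★) below.
   - **choose**: $\theta_j:=D_{j+1}+\dots+D_J+\xi$ with $\xi$ uniform in $[D_j]$, and independent uniform bijections $\pi_1,\dots,\pi_k:V\to[N]$.
   - **label**: for all $v\in V$ and $s\in[k]$, compute
     $$\mathrm{in}_s(v)=\min\{\pi_s(x):d_j(x,v)\le\theta_j\},\qquad \mathrm{out}_s(v)=\min\{\pi_s(y):d_j(v,y)\le\theta_j\}.$$
     Add $x\to v$ and $v\to y$ to $H'$ for the minimizing $x$ and $y$.
   - **refine**: form $\mathcal C_{j+1}$ by splitting each class according to the vector of all $2k$ labels.
3. Set $H:=H\cup H'$.

**return** $r$ as feasible for $i$ iff $(i,r)$ and $(i,r+1)$ lie in different strongly connected components of $H$.

---

The listing step uses its own random bits and outputs only edges of $\Gamma$. Section 5 implements it with the following guarantee.

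> (★) If a vertex has at most $\Delta$ incoming horizontal edges from its own class, each of these edges is listed with probability at least $7/8$.

We will repeatedly use the *record bound*: for a fixed nested family of nonempty subsets of $V$, a random bijection has at most $\eta$ distinct minima on these sets in expectation. Indeed, when elements are inserted one at a time, the $t$-th is a new minimum with probability $1/t$.

Call an edge $x\to y$ inside a class *reversed* if $\mathrm{in}_s(y)>\mathrm{in}_s(x)$ or $\mathrm{out}_s(x)>\mathrm{out}_s(y)$ for some $s$. Along a walk with no reversed edge, every label is monotone.

**Lemma 8.** *An edge of $H$ is never reversed. Given the earlier phases, a paid edge inside a class is reversed in phase $j$ with probability at most $2k\eta/D_j$.*

*Proof.* The first claim holds because edges of $H$ have length zero. For the second, fix $s$ and let $f_\rho(v)=\min\{\pi_s(x):d_j(x,v)\le\rho\}$. A paid edge $x\to y$ gives $f_{\rho+1}(y)\le f_\rho(x)$. Thus $f_\rho(y)>f_\rho(x)$ implies $f_{\rho+1}(y)<f_\rho(y)$.

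By the record bound, this happens for at most $\eta$ values of $\rho$ in expectation. The radius $\theta_j$ is uniform over $D_j$ values and independent of $\pi_s$. Out-labels are symmetric, and we sum over the $2k$ labels. ∎

Let $Q=(u_0,\dots,u_h)$ be a walk inside a class of $\mathcal C_j$. A vertex $x$ is an *ancestor* of $Q$ if $d_j(x,u_t)\le\theta_j$ for some $t$, and a *descendant* if $d_j(u_t,x)\le\theta_j$ for some $t$. Let $Z_j(Q)$ be the set of vertices of either kind, and let $z_j(Q)=|Z_j(Q)|$. For this definition we set $\theta_{J+1}=0$.

Let $y_s$ minimize $\pi_s$ on $Z_j(Q)$. We classify $Q$ by the first of the following cases that applies.

1. It is *small* if $z_j(Q)\le\Delta$.
2. It is *spoiled* if it has a reversed edge.
3. It is *bridged* if some $y_s$ is both an ancestor and a descendant.
4. Otherwise it is *split*. We delete the edges whose endpoints have different label vectors. The remaining subwalks are its *parts*; there may be just one.

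Only split walks have parts. If $Q$ is bridged, monotonicity gives $\mathrm{out}_s(u_0)=\pi_s(y_s)=\mathrm{in}_s(u_h)$, so $H'$ contains the path $u_0\to y_s\to u_h$. If $Q$ is small, (★) applies to all its horizontal edges, because $\theta_j\ge1$.

**Lemma 9.** *Fix the earlier phases, $\theta_j$ and $Q$. The expected number of parts of $Q$ is at most $2k\eta$. Summing over its parts $Q'$,*

$$\mathbb E\sum_{Q'}z_{j+1}(Q')\le\frac4k\,z_j(Q),\qquad \mathbb E\sum_{Q'}\sqrt{z_{j+1}(Q')}\le\sqrt{8\eta\,z_j(Q)}.$$

*Proof.* If $Q$ is split, then $\mathrm{in}_s(u_t)=\min_{t'\le t}\mathrm{in}_s(u_{t'})$. The right side is the minimum of $\pi_s$ on a fixed set that grows with $t$. Out-labels behave symmetrically. The record bound gives at most $1+2k(\eta-1)\le2k\eta$ parts in expectation.

For an ancestor $x$, let $a(x)$ be the least $t$ with $d_j(x,u_t)\le\theta_j$. Say that an ancestor $y$ *kills* $x$ if

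$$d_j(x,y)\le\theta_j,\qquad\text{or}\qquad a(y)\le a(x)\ \text{ and }\ d_j(y,x)>\theta_j.$$

Suppose $Q$ is split and $x$ is an ancestor of one of its parts in phase $j+1$. Since $d_j\le d_{j+1}$ and $\theta_{j+1}\le\theta_j$, there is a vertex $u_t$ with the same labels as $x$ and with $d_j(x,u_t)\le\theta_j$. We claim that no ancestor $y_s$ kills $x$.

First suppose $d_j(x,y_s)\le\theta_j$. Then $\mathrm{out}_s(u_t)=\mathrm{out}_s(x)\le\pi_s(y_s)$. Equality holds by the choice of $y_s$, so $y_s$ is also a descendant. This is impossible because $Q$ is not bridged.

Next suppose $a(y_s)\le a(x)$. Then $a(y_s)\le t$, and monotonicity gives $\mathrm{in}_s(x)=\mathrm{in}_s(u_t)=\pi_s(y_s)$. Hence $d_j(y_s,x)\le\theta_j$. This proves the claim.

Every ancestor kills itself, and of any two ancestors at least one kills the other. Sort the ancestors by increasing number of killers. Among the first $t$ there are at least $t(t+1)/2$ killing relations, so the $t$-th has at least $t/2$ killers. The $y_s$ are independent and uniform in a set of size $z=z_j(Q)$. The expected number of ancestors killed by none of them is therefore at most

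$$\sum_{t=1}^{z}\left(1-\frac{t}{2z}\right)^k\le\frac{2z}{k+1}.$$

The same argument applies to descendants.

By monotonicity, different parts have different label vectors. Their sets $Z_{j+1}$ are thus disjoint, and the first inequality follows. Two applications of Cauchy–Schwarz bound the second expectation by $\sqrt{2k\eta\cdot4z/k}$. ∎

We now show that a round halves the distances of interest in expectation, even though the later phases search only to a small radius.

**Lemma 10.** *Let $u=(i,r)$ and $v=(i,r+1)$. If $d(u,v)=\ell<\infty$ at the start of a round, then the expected value of $d(u,v)$ after the round is at most $\ell/2$.*

*Proof.* Assume $\ell\ge1$. Fix a walk $P$ from $u$ to $v$ with $\ell$ paid edges, all horizontal. We follow a collection of *live* subwalks, initially $\{P\}$.

At the start of phase $j$, if $\ell>L_j$, mark every $L_j$-th paid edge of $P$ and cut the live subwalks at the heads of the marked edges. Cutting deletes no edge. Every live subwalk now has at most $L_j$ paid edges. Classify each of them as above. The parts of the split subwalks are the live subwalks for phase $j+1$.

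For an edge $e$ of $P$, let $z_j(e)$ be the value of $z_j$ on the live subwalk containing $e$ before the cuts of phase $j$, or zero if there is none. Passing to a subwalk cannot increase $z_j$, so Lemma 9 gives

$$\mathbb E\,z_j(e)\le N/\mu_j. \tag{2}$$

After the round, replace each bridged subwalk by its two new free edges, and each listed edge by its free copy. A paid edge of $P$ can remain for four reasons. We show that each accounts for at most $\ell/8$ edges in expectation.

*It lies in a small subwalk and is not listed.* By (★), this has probability at most $1/8$.

*It lies in a spoiled subwalk.* By Lemma 8, this has probability at most $L_j\cdot2k\eta/D_j=1/(8J)$ in each phase.

*It is live after phase $J$.* By (2), this has probability at most $N/\mu_{J+1}\le1/8$.

*It is deleted in a split.* Let $j_0$ be the first phase with $\ell>L_{j_0}$. Before this phase, the only possible live subwalk is $P$ itself. To see this, note that the chain edge $v\to u$ closes $P$ and is never reversed. If $P$ has no reversed edge, every label is monotone around a closed walk and hence constant. In particular, no edge is deleted before phase $j_0$, and none at all if there is no such phase.

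For $j\ge j_0$, let $\Phi_j^-$ and $\Phi_j$ be the sums of $\sqrt{z_j(Q)/\Delta}$ over the live subwalks before and after cutting. When a subwalk is cut, every resulting piece except the last ends in a marked edge. There are at most $\ell/L_j$ marked edges. By (2) and concavity,

$$\mathbb E\,\Phi_j\le\mathbb E\,\Phi_j^-+\frac{\ell}{L_j}\sqrt{\frac{N}{\Delta\mu_j}}\le\mathbb E\,\Phi_j^-+\frac{\ell}{\Lambda}.$$

Similarly, $\mathbb E\,\Phi_{j_0}^-\le L_{j_0}/\Lambda\le\ell/\Lambda$. Lemma 9 gives $\mathbb E\,\Phi_{j+1}^-\le\sqrt{8\eta}\,\mathbb E\,\Phi_j$. Therefore

$$\mathbb E\,\Phi_j\le2J(8\eta)^{J/2}\,\ell/\Lambda.$$

At most $\Phi_j$ live subwalks are not small, and each loses at most $2k\eta$ edges in expectation. Over all phases, the expected loss is at most $4k\eta J^2(8\eta)^{J/2}\ell/\Lambda=\ell/8$. ∎

**Lemma 11.** *Algorithm Shortcut returns exactly the feasible values with probability at least $1-1/n$.*

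*Proof.* Every edge of $H$ represents a walk in $\Gamma$, so feasible values are always returned. If $r$ is infeasible for $i$, the distance from $(i,r)$ to $(i,r+1)$ is initially at most $N$. By Lemma 10, it is nonzero at the end with probability at most $Nn^{-5}$. When it is zero, the chain edge puts both vertices in one strongly connected component of $H$. A union bound over at most $N$ pairs completes the proof. ∎

## 5 An Implementation with Boolean Matrix Multiplication

Assume that $m\times m$ Boolean matrices can be multiplied in $O(m^{3-\varepsilon})$ time, where $0<\varepsilon\le1$. Let $T(n,g)\ge n^2$ be the time needed to multiply an $n\times g$ Boolean matrix by a $g\times n$ one.

We begin with the listing step. It isolates witnesses at random, as in Seidel [17].

**Lemma 12.** *Guarantee (★) can be met in time $n^{o(1)}\bigl(n^3/q+(nq/g)\,T(n,g)\bigr)$, listing $O(n^3/q)$ edges.*

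*Proof.* A *cell* is the intersection of a class with a level, viewed as a subset of $[n]$. In cells of size at most $n/q$, test every pair and list every edge. This takes $O(n^3/q)$ time.

There are at most $nq$ larger cells. Let their indicator vectors be the rows of a matrix $Y$. Permute $[n]$ at random and divide it into $\lceil n/g\rceil$ groups of size at most $g$. For each group and each bit position, restrict $Y$ to the columns in the group whose index has that bit set, and multiply by the corresponding rows of $A$.

If a cell and a group share exactly one index $i'$ with $A[i',i]=1$, the entries for that cell in column $i$ spell out $i'$. For each vertex in a large cell and each group, read off this candidate and list it if it gives a horizontal edge within the cell. This lists $O(n^3/g)=O(n^3/q)$ edges.

If a vertex has at most $\Delta$ in-neighbors in its cell, a given one shares its group with another with probability at most $\Delta g/n=1/8$. ∎

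The labeling step is where the chains make the computation cheap. Let $m_j=\min(n,\mu_j)$.

**Lemma 13.** *Every class of $\mathcal C_j$ meets every chain in an interval. The expected number of nonempty such intervals is at most $n^{1+o(1)}m_j$.*

*Proof.* Initially there are $n$ intervals. Chain edges have length zero, so along an interval the sets defining the in-labels are nested, as are those defining the out-labels. A phase therefore divides an interval into subintervals, at most $2k\eta$ of them in expectation by the record bound. The expected total is at most $n(2k\eta)^{j-1}=n\mu_j(8\eta)^{j-1}$, and the total never exceeds $n^2$. ∎

The next proof combines matrix products with short scans of sorted lists, in the manner of Matoušek [16].

**Lemma 14.** *The labels of a phase can be computed in expected time $n^{o(1)}\bigl(|H|+\sqrt g\,n^{3-\varepsilon/2}\bigr)$.*

*Proof.* It suffices to compute one in-label for all vertices. Reversing the edges and the order of the levels gives a graph of the same form, with $A$ transposed, and this handles the out-labels.

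We compute the functions $f_0,\dots,f_{\theta_j}$ from the proof of Lemma 8. A *step* from $f_\rho$ to $f_{\rho+1}$ first relaxes all paid edges inside classes once, using the values $f_\rho$. It then propagates the decreases along edges of $H$ inside classes.

For the propagation, process decreased vertices in increasing order of their new values. The edges leaving a vertex are scanned once for $f_0$, and once in each step in which its value changes. By the record bound, this costs $n^{o(1)}|H|$ in expectation over all steps.

Now consider the paid edges in one step, and write $m=m_j$. Divide each interval of Lemma 13 into maximal *runs* on which $f_\rho$ is constant. By the record bound, the number $R$ of runs has expectation at most $n^{1+o(1)}m$. The best value offered to $(i,r)$ is the least value of a run in its class that satisfies

$$A[i',i]=1\text{ for the run's chain }i',\qquad\text{and}\qquad\text{its top level is at least }r. \tag{3}$$

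For each class, sort the runs by increasing value, breaking ties by decreasing top level, and build a balanced binary tree on this list. At every tree node, also sort the runs below that node by decreasing top level.

Let $\sigma=\lceil n/m^{\varepsilon/2}\rceil$. For each prefix of a node's list whose length is a positive multiple of $\sigma$, form the indicator row of the chains in that prefix. There are $X=O(R\log n/\sigma)$ rows. Multiply them by $A$ using $m\times m$ blocks. Forming the rows and the product costs

$$O\bigl((X/m+1)(n/m)^2m^{3-\varepsilon}\bigr),$$

which has expectation at most $n^{2+o(1)}m^{1-\varepsilon/2}$.

We can now test whether a node contains a run satisfying (3) with a binary search, one lookup in the product, and fewer than $\sigma$ lookups in $A$. Descending the tree finds the first such run in $n^{o(1)}\sigma$ time.

For each interval, make this query at its lowest vertex. If a run with top level $h$ is returned, its value is the best offer for all levels of the interval up to $h$, and we query again at $h+1$. We stop when the interval ends or no run is returned.

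The returned values strictly increase. They are minima of $\pi_s$ on nested sets that do not depend on $\pi_s$. Hence each interval needs at most $\eta+1$ queries in expectation, and all queries cost $n^{1+o(1)}m\sigma=n^{2+o(1)}m^{1-\varepsilon/2}$. Finding the runs, sorting them and writing the offers takes $n^{2+o(1)}$ time.

Finally, the number of steps is at most $JD_j\le n^{o(1)}\sqrt{ng/m}$. The total expected cost of the paid edges is therefore at most

$$n^{o(1)}\sqrt{ng/m}\cdot n^2m^{1-\varepsilon/2}=n^{5/2+o(1)}\sqrt g\,m^{(1-\varepsilon)/2}\le\sqrt g\,n^{3-\varepsilon/2+o(1)}.\qquad∎$$

**Theorem 15.** *Suppose BMM can be solved in $O(n^{3-\varepsilon})$ time, where $0<\varepsilon\le1$. For complete strict lists and any set of regret constraints, one can find all feasible pairs, and the man-optimal constrained matching if it exists, with error probability at most $1/n$ and in expected time*

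$$n^{3-\varepsilon^2/(2+2\varepsilon)+o(1)}.$$

*The BMM algorithm is used only as a black box. With known algebraic algorithms, the expected time is $O(n^{2.85})$.*

*Proof.* Correctness follows from Lemmas 3 and 11. There are $n^{o(1)}$ phases in all, so $|H|\le n^{3+o(1)}/q$ throughout. By Lemmas 12 and 14, the expected time is

$$n^{o(1)}\left(\sqrt g\,n^{3-\varepsilon/2}+\frac{n^3}{q}+\frac{nq}{g}\,T(n,g)\right).$$

Square blocks give $T(n,g)=O(n^2g^{1-\varepsilon})$. Choose $g=\lceil n^{\varepsilon/(1+\varepsilon)}\rceil$ and $q=\lceil g^{\varepsilon/2}\rceil$. Each of the three terms is then $O(n^{3-\varepsilon^2/(2+2\varepsilon)})$.

By [19], we may take $\varepsilon=0.628$, and $T(n,g)=n^{2+o(1)}$ for $g\le n^{0.32}$. With $g=\lceil n^{0.314}\rceil$ and $q=\lceil n^{0.157}\rceil$, the time is $n^{2.843+o(1)}$. ∎

The recently announced bound of $9/4$ on the matrix multiplication exponent [20] gives $O(n^{2.84})$ through the first formula.

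A bounded-error BMM subroutine can also be used, by repeating each call $O(\log n)$ times. Theorems 6(a) and 15 therefore give the following result.

**Corollary 16.** *For complete lists, finding all feasible pairs under regret constraints is equivalent to BMM under randomized subcubic reductions.*

## 6 Superstable Matching

We now allow ties in the complete lists. A matching is *superstable* if no man and woman who are not married to each other both find each other at least as good as their partners [10]. Following [7], a man's regret is the index of the tie that contains his partner.

**Theorem 17.** *Theorems 6 and 15 and Corollaries 7 and 16 also hold for superstable matchings with regret constraints.*

*Proof.* Strict lists are a special case, so the lower bounds carry over. For the upper bound, it suffices to extend Lemma 3.

Break ties arbitrarily. Every superstable matching is stable for the resulting strict lists. Build the implications of Lemma 3 for these lists, with $G[i]$ denoting a position in the strict list. A statement that a woman's partner lies in a given prefix of her strict list is constant or equivalent to $\rho\in S$ for some rotation. Such statements may therefore also appear in implications.

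Consider a man $i$ and a woman $w$ at position $p$ in his strict list. Let $U$ say that $i$ finds $w$ at least as good as his partner, and let $B$ say that $w$ strictly prefers her partner to $i$. Both refer to the original lists, and both have one of the permitted forms. The pair does not block iff $U$ implies that $B$ holds or the two are married.

If $(i,w)$ occurs in no stable matching of the strict instance, impose $U\Rightarrow B$. Otherwise impose

$$(G[i]\ge p+1)\Rightarrow B,\qquad U\Rightarrow(w\text{'s partner is no later than }i\text{ in her strict list}).$$

Both implications are necessary. They are clearly sufficient when $G[i]\ge p$. When $G[i]<p$, the rotation that creates $(i,w)$ is not in $S$, so $w$'s partner comes after $i$ in her strict list. The second implication then makes $U$ false.

Finally, add a variable for each man's regret. It is at least $r$ iff he has an $r$-th tie and $G[i]$ is at least the first position of that tie. Add a shifted copy of this variable for strict constraints. The resulting system has order $3n$ and $O(n^2)$ implications. ∎

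## 7 Conclusions and Future Work

We have shown that the cubic cost of expanding regret constraints into precedence edges is tied to Boolean matrix multiplication. For finding all feasible pairs, a polynomial improvement for either problem yields one for the other. For finding one constrained matching, fast matrix multiplication improves on the LLP bound when the constraints are dense.

We have not proved an equivalence for the single-matching problem, where our lower bound comes from simplicial vertex detection. There is a reason to expect a difference. Both answers to the existence question have certificates that can be checked in $O(n^2)$ time: a solution, or a path in $\Gamma$ from the bottom level to the top. A deterministic quadratic-time reduction from triangle detection to one instance with $O(n)$ men would give such certificates for triangle-freeness, and we know of none.

It also remains open whether feasible pairs can be found in matrix multiplication time, whether Theorem 15 can be derandomized, and whether it extends to strongly stable matchings.
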